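\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem*{parttwo}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Concentration of High Sensitivity Functions\\ Through Symmetric Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nissim and Stemmer~\cite{NS} proved that a function of an i.i.d.\ sample is
concentrated whenever the change caused by resampling one entry has a tail of
small expectation. Their proof runs a differentially private selection
procedure on many independent samples.

We give a short direct proof of both parts of their theorem, for the whole range
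of parameters and with better constants. It uses one sample, Jensen's inequality
and Markov's inequality. The idea is to truncate the resampling difference
before taking conditional expectations, while it is still symmetric. We also
answer a question of theirs: the worst-case hypothesis in the second part cannot
be replaced by its average.
\end{abstract}

\section{Introduction}

Let $S$ consist of $n$ independent draws from a distribution $\DDD$ on a domain
$X$, and let $f:X^n\to\R$. The standard way to show that $f(S)$ stays near its
mean is to check that no single entry has much effect on it.

\begin{theorem}[\cite{McDiarmid}]
Suppose that $f$ is $\lambda$-sensitive, meaning that altering one entry of its
input moves its value by at most $\lambda$. Then for all $\eps>0$,
\[
\Pr\big[\,|f(S)-\E f(S)|\ge\eps\lambda n\,\big]\le 2e^{-2\eps^2n}.
\]
\end{theorem}

Steinke and Ullman~\cite{SU} derived bounds of this kind from the generalization
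properties of differential privacy~\cite{BNSSSU}. Nissim and Stemmer~\cite{NS}
carried that approach over to functions of high sensitivity. In their theorem,
resampling an entry may move $f$ by any amount, as long as the moves larger than
$\lambda$ contribute little in expectation.

Their argument, the only earlier proof of the theorem that we know, has several
layers. It defines a variant of differential privacy for algorithms that receive
many samples. A long hybrid argument then shows that such an algorithm cannot,
in expectation, select a sample on which $f$ is far from its mean. Finally, the
privacy and utility of the exponential mechanism turn a failure of concentration
into an algorithm that does select such a sample. We show that all of these
layers can be removed.

\subsection{Martingales, Symmetrization, and Truncation}

Our ingredients are classical. Exposing the entries one at a time and
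multiplying conditional exponential moments is the method of Hoeffding, Azuma
and McDiarmid~\cite{Hoeffding,Azuma,McDiarmid}. The argument closest to ours is
that of Kontorovich~\cite[Theorem~1]{Kontorovich}, recently extended by
Birrell~\cite{Birrell}. It bounds each conditional moment by a hyperbolic
cosine, using Jensen's inequality and the symmetry between an entry and its
replacement. We borrow this step. By itself it requires exponential moments,
which are not available here.

Treating large increments separately is also an old idea, used for sums by Fuk
and Nagaev~\cite{FukNagaev} and for martingales in the decompositions of Gundy
and Davis~\cite{Gundy,Davis}. For general functions, Kutin~\cite{Kutin} and
Warnke~\cite{Warnke} allow rare large differences, subject to a worst-case bound
on their size. Lei et al.~\cite{Lei} and Eshima et al.~\cite{Eshima} allow heavy
tails, subject to a moment bound of order $p>1$ that is uniform over the other
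entries (see~\cite[Table~1]{Eshima}). In~\cite{NS}, the large differences are
controlled only through a first moment, averaged over the whole sample.

What makes our proof short is the order in which the two ideas are applied. A
truncated martingale increment has to be recentered, and the hypotheses
of~\cite{NS} do not refer to it directly. We truncate the resampling difference
instead, and condition afterwards. The truncated difference is still symmetric,
so nothing needs recentering, and the two pieces are exactly the quantities that
the two hypotheses bound.

\subsection{Our Results}

\paragraph{Notation.}
As in~\cite{NS}, the mean of $f(S)$ is written $f(\DDD^n)$, and
$S^{(i\leftarrow z)}$ is the result of overwriting entry $i$ of $S$ with $z$.
From now on $S=(x_1,\dots,x_n)\sim\DDD^n$ and $z\sim\DDD$ are independent,
$S_{-i}=(x_j)_{j\ne i}$, and the $i$th \emph{resampling difference} is
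\[
d_i=f(S)-f\big(S^{(i\leftarrow z)}\big).
\]

We prove the main theorem of~\cite{NS} in the following form.

\begin{theorem}[part 1]\label{thm:main}
Suppose that $\lambda,\Delta>0$ satisfy
\begin{equation}\label{eq:tail}
\E\big[\,|d_i|\cdot\one\{|d_i|>\lambda\}\,\big]\le\Delta
\qquad\text{for all } i\in[n].
\end{equation}
If $\eps>0$ and
$n\ge\frac{1}{\eps\min\{1,\eps\}}\ln\frac{\lambda\min\{1,\eps\}}{\Delta}$, then
\[
\Pr\big[\,|f(S)-f(\DDD^n)|\ge5\eps\lambda n\,\big]\le\frac{3\Delta}{\eps\lambda}.
\]
\end{theorem}

\begin{parttwo}[part 2]
Suppose that \eqref{eq:tail} holds and that $\tau>0$ satisfies
\begin{equation}\label{eq:head}
\E\big[\,|d_i|\cdot\one\{|d_i|\le\lambda\}\;\big|\;S_{-i}\,\big]\le\tau
\qquad\text{for all } i\in[n]\text{ and all values of }S_{-i}.
\end{equation}
If $\eps>0$ and
$n\ge\frac{\lambda}{\eps\min\{1,\eps\}\tau}\ln\frac{\tau\min\{1,\eps\}}{\Delta}$,
then
\[
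\Pr\big[\,|f(S)-f(\DDD^n)|\ge5\eps\tau n\,\big]\le\frac{3\Delta}{\eps\tau}.
\]
\end{parttwo}

Conditions \eqref{eq:tail} and \eqref{eq:head} are the hypotheses
of~\cite[Theorem~1.2]{NS}. That theorem has $18$ and $14$ where we have $5$ and
$3$, and an unspecified constant factor in the requirement on $n$. Since
\eqref{eq:head} always holds with $\tau=\lambda$, part~1 is a special case of
part~2.

Section~\ref{sec:proof} proves part~2, along with the variant stated in the
appendix of~\cite{NS}. Nissim and Stemmer ask whether \eqref{eq:head} needs to
be a worst-case condition. Section~\ref{sec:average}, which is independent of
the proof, shows that the theorem becomes false if \eqref{eq:head} is assumed
only on average.

\section{Preliminaries}

All functions are assumed measurable. We write $\E_i$ for expectation
conditioned on $x_1,\dots,x_i$, so that $\E_i$ averages over
$x_{i+1},\dots,x_n$ and $z$, and $\E_0=\E$.

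Condition \eqref{eq:tail} guarantees that $f(\DDD^n)$ exists. Indeed, it gives
$\E|d_i|\le\lambda+\Delta$. Passing from $S$ to an independent copy $S'$ one
entry at a time gives $\E|f(S)-f(S')|\le n(\lambda+\Delta)$, so $f(S)$ is
integrable by Fubini's theorem.

\section{Concentration Bounds via Symmetric Truncation}\label{sec:proof}

Assume \eqref{eq:tail} and \eqref{eq:head} throughout this section. The plan is
as follows.
\begin{enumerate}
\item Write $f(S)-f(\DDD^n)=H+T$, where $H$ has a small exponential moment and
$T$ has a small first moment.
\item Apply Markov's inequality to each of them.
\end{enumerate}

\subsection{Definitions}

\begin{definition}[Head and tail]
Let $h_i=d_i\cdot\one\{|d_i|\le\lambda\}$ and
$t_i=d_i\cdot\one\{|d_i|>\lambda\}$, and put
\[
H=\sum_{i=1}^n\E_i[h_i],\qquad T=\sum_{i=1}^n\E_i[t_i].
\]
\end{definition}

The sample $S^{(i\leftarrow z)}$ has a fresh draw in place of $x_i$, so
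$\E_i[f(S^{(i\leftarrow z)})]=\E_{i-1}[f(S)]$. Therefore
\begin{equation}\label{eq:split}
H+T=\sum_{i=1}^n\E_i[d_i]
=\sum_{i=1}^n\big(\E_i[f(S)]-\E_{i-1}[f(S)]\big)=f(S)-f(\DDD^n).
\end{equation}

\subsection{Single Sample Expectation Bound}

The exponent $\theta$ below is the usual choice in the multiplicative Chernoff
bound.

\begin{lem}[Expectation Bound]\label{lem:expectation}
We have $\E|T|\le\Delta n$ and $\E|H|\le\tau n$. Moreover, for $\eps>0$ and
$\theta=\frac1\lambda\ln(1+\eps)$,
\[
\E\big[e^{\pm\theta H}\big]\le e^{\theta\eps\tau n}.
\]
\end{lem}

\begin{proof}
The first two bounds follow from the triangle inequality, since
$\E|t_i|\le\Delta$ and $\E|h_i|\le\tau$.

For $0\le v\le\theta\lambda$ we have $\cosh'(v)=e^v-\cosh v\le e^v-1\le\eps$.
Hence $\cosh(\theta h_i)\le1+\theta\eps|h_i|$. Exchanging $x_i$ and $z$ negates
$d_i$, and so it negates $h_i$. Thus $h_i$ is symmetric given $S_{-i}$, and by
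\eqref{eq:head},
\[
\E\big[e^{\pm\theta h_i}\mid S_{-i}\big]
=\E\big[\cosh(\theta h_i)\mid S_{-i}\big]
\le1+\theta\eps\tau\le e^{\theta\eps\tau}.
\]
Using Jensen's inequality, and then averaging this bound over
$x_{i+1},\dots,x_n$, we obtain
\[
\E_{i-1}\big[e^{\pm\theta\,\E_i[h_i]}\big]
\le\E_{i-1}\big[e^{\pm\theta h_i}\big]\le e^{\theta\eps\tau}.
\]
The first $i-1$ terms of $H$ depend only on $x_1,\dots,x_{i-1}$. We may
therefore integrate $x_n,x_{n-1},\dots,x_1$ out of $e^{\pm\theta H}$ in turn,
each at the cost of a factor $e^{\theta\eps\tau}$.
\end{proof}

\subsection{From Expectation to High Probability}

\begin{theorem}[High Probability Bound]\label{thm:all}
For all $n\ge1$ and $\eps>0$,
\[
\Pr\big[\,|f(S)-f(\DDD^n)|\ge5\eps\tau n\,\big]
\le\frac{\Delta}{\eps\tau}+2(1+\eps)^{-3\eps\tau n/\lambda}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:split}, the event implies that $|T|\ge\eps\tau n$ or
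$|H|\ge4\eps\tau n$. Lemma~\ref{lem:expectation} and Markov's inequality give
\[
\Pr\big[|T|\ge\eps\tau n\big]\le\frac{\Delta}{\eps\tau},
\qquad
\Pr\big[\pm H\ge4\eps\tau n\big]\le e^{-3\theta\eps\tau n}
=(1+\eps)^{-3\eps\tau n/\lambda}.\qedhere
\]
\end{proof}

All that is left is to substitute the assumption on $n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\tau\le e\Delta$, then $\E|H+T|\le(\tau+\Delta)n\le4\Delta n$, and Markov's
inequality already gives the result. So assume that $L=\ln(\tau/\Delta)>1$, and
let $k=\eps\tau n/\lambda$. By Theorem~\ref{thm:all}, it suffices to show that
$(1+\eps)^{3k}\ge\eps\tau/\Delta$.
\begin{itemize}
\item If $\eps\le1$, the assumption on $n$ reads
$\eps k\ge\ln(\eps\tau/\Delta)$. Since $\ln(1+\eps)\ge\eps/2$, we get
$(1+\eps)^{3k}\ge e^{\eps k}\ge\eps\tau/\Delta$.
\item If $\eps>1$, it reads $k\ge L$, and we get
$(1+\eps)^{3k}\ge(1+\eps)^L\cdot4^L\ge\eps e^L=\eps\tau/\Delta$.\qedhere
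\end{itemize}
\end{proof}

\paragraph{The variant in the appendix of~\cite{NS}.}
Let $a=e^\eps-e^{-\eps}$ and $r=a\tau/\Delta$. Theorem~A.2 of~\cite{NS} says
that a deviation of at least $6a\tau n$ has probability below $14/r$, once $n$
exceeds a constant multiple of $\frac{\lambda}{\eps a\tau}\ln r$. Apply
Theorem~\ref{thm:all} with $a$ in place of $\eps$. Since $1+a\ge e^\eps$,
\[
\Pr\big[\,|f(S)-f(\DDD^n)|\ge5a\tau n\,\big]
\le\frac1r+2e^{-3\eps a\tau n/\lambda},
\]
and this is at most $3/r$ as soon as $n\ge\frac{\lambda}{3\eps a\tau}\ln r$.

\section{Averaging the Head Condition}\label{sec:average}

Consider weakening \eqref{eq:head} to
\begin{equation}\label{eq:avg}
\E\big[\,|d_i|\cdot\one\{|d_i|\le\lambda\}\,\big]\le\tau
\qquad\text{for all } i\in[n].
\end{equation}
Part~2 of Theorem~\ref{thm:main} then fails for every choice of constants, even
for functions of low sensitivity.

\begin{theorem}
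Let $C\ge1$, let $\lambda=2$, and let $\DDD$ be uniform on $\{\pm1\}$. There are
an integer $n$, a function $f:\{\pm1\}^n\to\R$ and numbers
$\eps,\tau,\Delta\in(0,1)$ that satisfy \eqref{eq:tail}, \eqref{eq:avg} and
$n\ge\frac{C\lambda}{\eps^2\tau}\ln\frac{\eps\tau}{\Delta}$, and yet
\[
\Pr\big[\,|f(S)-f(\DDD^n)|\ge C\eps\tau n\,\big]>\frac{C\Delta}{\eps\tau}.
\]
\end{theorem}

\begin{proof}
For $b>0$, let $\tau=e^{-b^2/2}$ and let $q$ be the probability that a standard
Gaussian exceeds $b+3$. Since $q\ge e^{-(b+4)^2/2}/\sqrt{2\pi}$, we can fix $b$
so large that $2C^3\tau\ln(2C/q)\le1$. Define
\[
f(S)=\max\Big\{0,\;\sum_{j=1}^nx_j-1-b\sqrt n\Big\},\qquad
\eps=\frac1{C\tau\sqrt n},\qquad
\Delta=\frac{\eps\tau q}{2C}.
\]
For large $n$ we have $\eps,\Delta<1$. The requirement on $n$ holds because
\[
\frac{C\lambda}{\eps^2\tau}\ln\frac{\eps\tau}{\Delta}
=2C^3\tau n\ln\frac{2C}{q}\le n.
\]

The function $f$ is $2$-sensitive, so \eqref{eq:tail} holds. Next, $d_i\ne0$
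requires both $x_i\ne z$ and $\sum_{j\ne i}x_j>b\sqrt n$, and these events are
independent. The first has probability $1/2$. The second has probability at most
$\tau$, since a sum of $m$ independent uniform signs exceeds $u>0$ with
probability at most $e^{-u^2/(2m)}$~\cite{Hoeffding}. Hence
$\E|d_i|\le2\cdot\frac12\cdot\tau$, which gives \eqref{eq:avg}.

Finally, $f(\DDD^n)\le\E|\sum_jx_j|\le\sqrt n$. On the event
$\sum_jx_j\ge(b+3)\sqrt n$ we therefore have
\[
f(S)-f(\DDD^n)\ge2\sqrt n-1\ge\sqrt n=C\eps\tau n.
\]
By the central limit theorem, the probability of this event tends to $q$. For
large $n$ it exceeds $q/2=C\Delta/(\eps\tau)$.
\end{proof}

\end{document}
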